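# The Price of Predicting from Effects Under Unknown Manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the manipulated variables of a Causal Bayesian Network are unknown, the usual advice is to predict a target from its parents and discard its effects. We ask whether one fixed score can use the effects without ever being misled, and what share it can keep of the gain available to a predictor that is told the manipulation. For a binary target we prove four results. (a) Without hidden variables such a score always exists and keeps a share $1/N$, where $N$ counts the chains in the ancestor order on the target's children. (b) On no such graph can a share above $N^{-\log_2(3/2)}$ be guaranteed, and both exponents are optimal. (c) With hidden variables, a simple graphical test separates the graphs that guarantee a positive share from those on which randomizing one variable can reverse the gain of every score. (d) On the graphs that pass the test, the worst share is factorially small. On these graphs, one randomized ranking also has an AUC at least that of the parents under every manipulation, and a larger one whenever any ranking does.

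**Keywords:** Causal Bayesian Networks, Unknown Manipulations, Hidden Variables

## 1. Introduction

Brown and Tsamardinos (2008) predict a target $T$ from its manipulated Markov Blanket when the manipulations are known, and from its parents when they are not. Their Table 1 shows what is at stake in the second choice. Using the whole estimated blanket instead improved the AUC on three of their four problems and lowered it on the fourth. The effects of $T$ can thus help or mislead, and it is natural to ask whether the help can be had without the risk.

Later work has mainly sought conditional distributions that manipulations leave unchanged. This leads to invariant subsets (Rojas-Carulla et al., 2018) and to the stable blanket (Pfister et al., 2021), which Xiang (2026) extends to hidden variables. The closest result to ours is due to Kühne et al. (2026). They prove that the stable blanket is optimal in every environment among predictors that ignore the manipulable children of $T$ and their descendants, and hence is never worse than the parents. If every variable may be manipulated, however, the stable blanket is just the parent set. We work in this case, and require only that the *sign* of a score's contribution be preserved.

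### 1.1 Theory for Competing with an Informed Predictor

Consider a Causal Bayesian Network (CBN) with graph $G$, observed variables $\mathcal O$ and hidden variables $\mathcal H$, all finite-valued. Let $T\in\mathcal O$ take values in $\{0,1\}$, and put $\mathbf X=\mathcal O\setminus\{T\}$. Hidden variables have no parents. Two observed variables are *siblings* if they share a hidden parent. We assume throughout that no sibling of $T$ is an ancestor of $T$. Faithfulness is not assumed.

An *atomic manipulation* sets some $\mathbf M\subseteq\mathbf X$ to fixed values. A *manipulation* $m$ is any mixture of atomic ones, so an external agent may choose different variables and values for each test case. The resulting distribution is $P_m$, and $P_\emptyset$ is the unmanipulated one.

Under our assumption, the prediction from the observed parents, $\pi=P(T=1\mid Pa(T))$, is the same for all $m$ (see Section 2.2). Define the *gain* of a score $f$, and the best gain under $m$, by

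$$\Gamma_m(f)=\mathbb E_m[(T-\pi)f(\mathbf X)],\qquad \tau_m=\max_{0\le f\le1}\Gamma_m(f)=\tfrac12\,\mathbb E_m\bigl|P_m(T=1\mid\mathbf X)-\pi\bigr|.$$

Thus $\tau_m$ measures the distance between the optimal prediction for a known manipulation and the prediction from the parents. If $T$ is a parentless fair coin, guessing 1 with probability $f$ has accuracy $\frac12+2\Gamma_m(f)$.

A score $0\le f\le 1$ is *$K$-competitive* if $\Gamma_m(f)\ge\tau_m/K$ for all $m$. The *price* $\kappa(G)$ is the infimum of the $K>0$ for which every CBN with graph $G$ has a $K$-competitive score. The score may depend on the network but not on $m$. By continuity and compactness, restricting to strictly positive networks does not change the price.

#### 1.1.1 Predictions without hidden variables

The *child graph* $G^*$ has the children of $T$ as vertices. It has an edge $C\to D$ when $G$ has a directed path from $C$ to $D$ with no child of $T$ in its interior. A *chain* is a nonempty set of children totally ordered by ancestry. Let $N$ be the number of chains, and let $\gamma=\log_2(3/2)\approx0.585$.

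**Theorem 1** *Suppose $\mathcal H=\emptyset$ and $T$ has $n\ge1$ children. Then*

$$N^{\gamma}\le\kappa(G)\le N.$$

*Moreover:*

- *(a) If $G^*$ is transitive, then $\kappa(G)=N$. In particular, the largest price with $n$ children is exactly $2^n-1$.*
- *(b) $\kappa(G)=n$ if and only if no child of $T$ is an ancestor of another.*
- *(c) If $G$ consists of a path $C_1\to\dots\to C_n$ and the edges $T\to C_i$, then $\kappa(G)\le9(3/2)^n=9(N+1)^\gamma$.*

The proof is in Appendix A. By (a) and (c), neither exponent can be improved.

#### 1.1.2 Predictions with hidden variables

The *districts* of a set $\mathbf S\subseteq\mathcal O$ are the connected components of the sibling relation restricted to $\mathbf S$. A set is *live* if it contains $T$ or a child of $T$. Call $V\in\mathbf X$ a *reverser* if some live district of $\mathcal O\setminus\{V\}$ contains both a sibling and a descendant of $V$. This can be checked in polynomial time.

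**Theorem 2** *Let $n$ be the number of members of $\mathbf X$ in live districts of $\mathcal O$.*

- *(a) If $G$ has no reverser, then $\kappa(G)\le2^n(n+1)!$.*
- *(b) If $V$ is a reverser, then $\kappa(G)=\infty$. Indeed, some CBN with graph $G$ has $\tau_\emptyset>0$ and*
$$\Gamma_m(f)=-\tfrac13\,\Gamma_\emptyset(f)\quad\text{for every score } f,$$
*where $m$ sets $V$ uniformly at random and manipulates nothing else.*
- *(c) For every $n\ge1$, some graph without a reverser has $\kappa(G)\ge n!$.*

The proof is in Appendix B.

#### 1.1.3 Improving on the parents

**Corollary 3** *Suppose $G$ has no reverser, and let $f$ be the score of Section 2. For each test case, draw $B\in\{0,1\}$ with mean $f(\mathbf X)$. Let $\epsilon>0$ be smaller than every gap between distinct values of $\pi$. Under every manipulation for which $T$ is not constant, the AUC of $\pi+\epsilon B$ is at least that of $\pi$, and it is strictly larger if $\tau_m>0$.*

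The proof is in Appendix C. When $\tau_m=0$, $\pi$ is the true posterior and no ranking beats it.

## 2. Steps of the Construction

For each value $u$ of $Pa(T)$, put

$$\Gamma_{m,u}(f)=\Gamma_m\bigl(f\cdot1[Pa(T)=u]\bigr),\qquad \tau_{m,u}=\max_{0\le f\le1}\Gamma_{m,u}(f).$$

These quantities sum over $u$ to $\Gamma_m(f)$ and $\tau_m$. We construct a function $F$ such that

$$\Gamma_{m,u}(F)\ge\tau_{m,u}\quad\text{for all } m \text{ and } u. \tag{1}$$

The left side is linear in $P_m$ and the right side is convex, so only atomic manipulations need checking. Constants have zero gain. Hence, if $\operatorname{osc}F=\max F-\min F$ is at most $K$, the score $f=(F-\min F)/K$ is $K$-competitive.

### 2.1 Weighting the Children

Suppose $\mathcal H=\emptyset$. Each child $C$, whose other parents have value $\mathbf s$, casts the vote

$$g_C(c,\mathbf s)=1\bigl[P(c\mid\mathbf s,T=1)>P(c\mid\mathbf s,T=0)\bigr].$$

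Write $D\succ C$ when the child $D$ is a proper descendant of $C$, and set

$$a_C=1+\sum_{D\succ C}a_D,\qquad F=\sum_C a_C\,g_C. \tag{2}$$

The weight $a_C$ counts the chains that start at $C$, so $0\le F\le N$. The score uses only the unmanipulated Markov Blanket.

The reason for the weights is that a manipulated child can vote systematically *against* $T$, because its vote also reads its other parents. The information needed to do so must pass through an earlier unmanipulated child, and that child outweighs it. Weights that let a variable dominate those below it are familiar from preference networks (Boutilier et al., 2001).

### 2.2 Handling Confounded Variables

We use the district factorization of Tian and Pearl (2002). For $\mathbf D\subseteq\mathcal O$, let

$$Q[\mathbf D]=\mathbb E_{\mathcal H}\prod_{V\in\mathbf D}P(v\mid\text{parents of }V).$$

This is a function of $\mathbf D$ and its observed parents. Call $\mathbf A\subseteq\mathcal O$ *ancestral* if it contains $T$ and all observed ancestors of its members. Under an atomic manipulation, the distribution of $\mathbf A$ is the product of $Q[\mathbf D]$ over the districts of $\mathbf A\setminus\mathbf M$, times the indicator of the manipulated values.

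If $R\in\mathbf A$ has no child in $\mathbf A$, its value occurs in only one factor. Therefore

$$P_m(\mathbf A)=P_m(\mathbf A\setminus R)\,q, \tag{3}$$

where $q$ is a point mass if $R\in\mathbf M$. Otherwise $q=q_{\mathbf D}:=Q[\mathbf D]/\sum_rQ[\mathbf D]$, where $\mathbf D$ is the district of $R$ in $\mathbf A\setminus\mathbf M$. We take $q_{\mathbf D}$ uniform when the denominator vanishes, and write $q^t$ for $q$ evaluated at $T=t$.

Let $\mathbf A_0$ be the smallest ancestral set. The district of $T$ in it is $\{T\}$, so (3) gives $P_m(T=1\mid\mathbf A_0\setminus T)=\pi$ for every $m$, with $\pi$ the value of $Q[\{T\}]$ at $T=1$.

A *sink* of $\mathbf A$ is a member other than $T$ with no child in $\mathbf A$. Define $F_{\mathbf A}$ recursively.

1. If $\mathbf A$ has no sink, then $\mathbf A=\mathbf A_0$. Put $F_{\mathbf A}=0$.
2. If some sink $R$ lies outside the live districts of $\mathcal O$, choose one and put $F_{\mathbf A}=F_{\mathbf A\setminus R}$.
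3. Otherwise choose a sink $R$, let $\boldsymbol\Delta$ be its district in $\mathbf A$, and put
$$F_{\mathbf A}=g_{\mathbf A}+4F_{\mathbf A\setminus R}+2\sum_{\text{sinks }R'\ne R}F_{\mathbf A\setminus R'},\qquad g_{\mathbf A}=1[q^1_{\boldsymbol\Delta}>q^0_{\boldsymbol\Delta}]. \tag{4}$$

The output is $F=F_{\mathcal O}$. If $P_\emptyset$ is positive, then $q_{\boldsymbol\Delta}=P_\emptyset(R\mid\mathbf A\setminus R)$, so the graph and the observational distribution determine the score.

## 3. Examples

### 3.1 What Ancestry Costs

Theorem 1 of Brown and Tsamardinos (2008) requires that no manipulated child of $T$ have a descendant in the manipulated blanket. Such a descendant is an unmanipulated child or a parent of one. Conversely, if one child is an ancestor of another, manipulating only the first violates the requirement. Their condition therefore holds for every $\mathbf M$ exactly in case (b) of our Theorem 1, where the votes have equal weights. Their example of its failure has edges $T\to S$, $T\to C$ and $S\to C$. There our score is $(2g_S+g_C)/3$ and the price is 3.

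To see why exponential weights can be necessary, let $T$ be fair and $C_i=T\oplus C_1\oplus\dots\oplus C_{i-1}$. Put $y_i=c_1\oplus\dots\oplus c_i$, and order the configurations by the binary number $y_1\cdots y_n$. Consecutive configurations differ in a single $c_i$. If all other children are fixed, $T=0$ produces the earlier configuration and $T=1$ the later one, so an informed predictor is perfect.

A $K$-competitive score must therefore rise by at least $1/K$ at each of $2^n-1$ steps. This is the long path of the cube of Klee and Minty (1972). Appendix A builds a stochastic version on an arbitrary graph.

### 3.2 What Confounding Breaks

Write $\leftrightarrow$ for siblings. The simplest reverser is $V$ in the graph with edges $T\to C$, $V\to C$ and $V\leftrightarrow C$. The reversal is a relative of Simpson's paradox and of the surrogate paradox (Chen et al., 2007).

The criterion differs from identifiability in both directions. With $T\to C$, $V\to W\to C$ and $V\leftrightarrow C$, every manipulated distribution is identified from a positive $P_\emptyset$, yet $V$ is a reverser. With $T\to C\to W$ and $C\leftrightarrow W$, the effect of $C$ on $W$ is not identified, yet there is no reverser.

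## 4. Lessons and Conclusions

Unknown manipulations do not by themselves force a predictor to discard the effects of the target. Without hidden variables, the price of using them lies between $n$ and $2^n-1$ and is governed by the ancestry among the children. With hidden variables, the largest finite price is $n!$ up to an exponential factor, and the price is infinite exactly when there is a reverser.

These results are consistent with the minimax optimality of invariant predictors (Rojas-Carulla et al., 2018). When all of $\mathbf X$ is randomized, $\pi$ uniquely minimizes the squared error, so it cannot be dominated in that loss. Expanding the square shows, however, that $\pi+\epsilon(f-\frac12)$ lowers the squared error by at least $2\epsilon\tau_m/K-\epsilon^2/4$ under every $m$. The possible harm is of second order in $\epsilon$ and the benefit is of first order.

We have assumed a known graph, population distributions, and an agent who does not observe the system. The AUC improvement comes from breaking ties and can be small. For general non-transitive child graphs we have determined the price only up to the powers in Theorem 1.

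## References

S.N. Bernstein. On Some Properties of Cyclically Monotonic Functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 14:381–404, 1950.

C. Boutilier, F. Bacchus, and R.I. Brafman. UCP-Networks: A Directed Graphical Representation of Conditional Utilities. In *Uncertainty in Artificial Intelligence*, 2001.

L.E. Brown and I. Tsamardinos. A Strategy for Making Predictions Under Manipulation. *JMLR Workshop and Conference Proceedings*, 3, 2008.

H. Chen, Z. Geng, and J. Jia. Criteria for Surrogate End Points. *Journal of the Royal Statistical Society B*, 69:919–932, 2007.

V. Klee and G.J. Minty. How Good Is the Simplex Algorithm? In *Inequalities III*, pages 159–175, 1972.

L. Kühne, F. Schur, and J. Peters. Prediction-Intervention Games and Invariant Sets. arXiv:2605.16828, 2026.

I. Niven. A Combinatorial Problem of Finite Sequences. *Nieuw Archief voor Wiskunde*, 16:116–123, 1968.

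N. Pfister, E.G. Williams, J. Peters, R. Aebersold, and P. Bühlmann. Stabilizing Variable Selection and Regression. *Annals of Applied Statistics*, 15:1220–1246, 2021.

M. Rojas-Carulla, B. Schölkopf, R. Turner, and J. Peters. Invariant Models for Causal Transfer Learning. *Journal of Machine Learning Research*, 19(36):1–34, 2018.

J. Tian and J. Pearl. A General Identification Condition for Causal Effects. In *Proceedings of AAAI*, pages 567–573, 2002.

H. Xiang. Stable Blanket with Hidden Variables and Cycles. arXiv:2605.01856, 2026.

## Appendix A. Proof of Theorem 1

For a signed measure $\mu$ of total mass zero, write $\mu(h)=\sum_x\mu(x)h(x)$ and $\|\mu\|=\frac12\sum_x|\mu(x)|$. Then $\max_{0\le h\le1}\mu(h)=\|\mu\|$ and $|\mu(h)|\le\|\mu\|\operatorname{osc}h$.

### A.1 The upper bound

Fix an atomic $m$ and a value $z$ of the non-descendants of $T$ in $\mathbf X$. Let $P^t$ be the product, in topological order, of the kernels of the proper descendants of $T$ at $T=t$. Manipulated variables have point masses as kernels. Then

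$$\Gamma_{m,u}(F)=\sum_{z\text{ consistent with }u}P_m(z)\,\pi(1-\pi)\,(P^1-P^0)(F),$$

and $\tau_{m,u}$ is the same sum with $\|P^1-P^0\|$ as the last factor. It suffices to compare these factors.

Only the kernels of unmanipulated children depend on $t$. The standard telescoping of a product gives $P^1-P^0=\sum_{C\notin\mathbf M}\mu_C$. Here $\mu_C$ uses the kernels for $t=1$ before $C$, the difference of the two kernels at $C$, and the kernels for $t=0$ after $C$. Each $\mu_C$ has mass zero. We evaluate it on each vote.

- The sign of $\mu_C$, where nonzero, is the sign of the kernel difference. Thus $\mu_C(g_C)=\|\mu_C\|$.
- If $D\succ C$, then $\mu_C(g_D)\ge-\|\mu_C\|$.
- For any other child $D$, the vote $g_D$ involves neither $C$ nor a descendant of $C$. Summing out those descendants and then $C$ gives $\mu_C(g_D)=0$.

By (2), $\mu_C(F)\ge\|\mu_C\|$. Hence $(P^1-P^0)(F)\ge\sum_C\|\mu_C\|\ge\|P^1-P^0\|$. This proves (1) and $\kappa(G)\le N$.

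### A.2 The lower bound, and parts (a) and (b)

**A walk.** Order the children topologically as $C_1,\dots,C_n$, and label each one odd or even. We build a sequence of *steps* in $n$ stages, starting from the empty sequence. Each step has one *leader* and possibly some *followers*, and these children are said to *move* in it.

At stage $j$, call an existing step *relevant* if a $G^*$-parent of $C_j$ moves in it. If there are $r$ relevant steps, they cut the sequence into $r+1$ possibly empty intervals. Insert into each interval one new step with leader $C_j$. Also make $C_j$ a follower in the odd-numbered or the even-numbered relevant steps, according to its label. In every step, the followers have larger indices than the leader.

Let $L$ be the final number of steps. For $0\le\ell\le L$, let $x^\ell_j$ count the moves of $C_j$ in the first $\ell$ steps. The *context* of $C_j$ is the vector of values of its $G^*$-parents. Since the counts never decrease, each context on the walk belongs to exactly one interval. In that interval $C_j$ takes two values, $b$ and $b+1$.

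Define the *default* for this context to be $b$ if $C_j$ follows in the step entering the interval, and $b+1$ otherwise. A child never follows at both ends of an interval. Consequently:

> (∗) If $C_j$ follows in step $\ell$, its defaults in the contexts given by $x^{\ell-1}$ and $x^\ell$ are $x_j^{\ell-1}$ and $x_j^\ell$, respectively.

**A network.** Let $T$ be fair and its non-descendants constant. Let each descendant that is not a child record the tuple of its parents' values. As long as only children are manipulated, each child can then read its context, and $\mathbf X$ is a function of the children. In a context on the walk, $C_j$ *fires* with probability $\epsilon^j$ and outputs $b+T$. Otherwise it outputs its default. In all other contexts it outputs 0.

Consider step $\ell$, with leader $C_i$. Fix every child that does not move in this step at its value in $x^\ell$. This fixes the context of the leader. Couple the cases $T=0$ and $T=1$ by using the same firing coins.

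If no moving child fires, the two outcomes agree. If only the leader fires, the outcomes are $x^{\ell-1}$ and $x^\ell$, by (∗) and induction over the followers. Some follower fires with probability $O(\epsilon^{i+1})$. Writing $1_x$ for a point mass,

$$P^1-P^0=\epsilon^i\bigl(1_{x^\ell}-1_{x^{\ell-1}}\bigr)+O(\epsilon^{i+1}).$$

A $K$-competitive score thus satisfies $f(x^\ell)-f(x^{\ell-1})\ge1/K-O(\epsilon)$, with a constant independent of $f$. Summing over $\ell$ and letting $\epsilon\to0$ gives $\kappa(G)\ge L$.

**Counting the steps.** Choose the labels by independent fair coins. Separately, let $U$ be a uniformly random set of children. Let $\rho_{ij}$ be the probability that $G^*$ has a directed path from $C_i$ to $C_j$ whose interior lies in $U$.

Condition on the first $i$ labels and take a step led by $C_i$. At each later stage, whether the step is relevant, and its rank among the relevant steps, depend only on earlier labels. If it is relevant, the new child therefore follows with conditional probability $\frac12$. So the step is relevant at stage $j$ with probability $\rho_{ij}$.

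The expected number $s_j$ of steps led by $C_j$ thus satisfies $s_j=1+\sum_{i<j}s_i\rho_{ij}$. Unrolling the recursion,

$$\kappa(G)\ge\mathbb E L=\sum_{\text{chains }i_1<\dots<i_k}\rho_{i_1i_2}\cdots\rho_{i_{k-1}i_k}. \tag{5}$$

If $G^*$ is transitive, every term equals 1, which proves (a). If $G^*$ has no edge, this gives $\kappa(G)=n$. If it has an edge, (5) is at least $n+1$. This proves (b).

For the general bound we need a lemma. For a family $\mathcal F$ of sets, let $\mathcal F^\downarrow$ consist of all subsets of its members, and let $\mathcal F^U=\{S\setminus S':S\in\mathcal F,\ S'\subseteq U\}$.

**Lemma 4** *If $U$ is a uniformly random subset of a finite ground set, then $\mathbb E|\mathcal F^U|\ge|\mathcal F^\downarrow|^\gamma$.*

**Proof** We use induction on the ground set, the empty case being trivial. Choose an element $e$, and put

$$\mathcal A=\{S\setminus e:S\in\mathcal F\},\qquad\mathcal B=\{S\setminus e:e\in S\in\mathcal F\}.$$

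With $a=|\mathcal A^\downarrow|$ and $b=|\mathcal B^\downarrow|$, we have $b\le a$ and $|\mathcal F^\downarrow|=a+b$. If $e\in U$, then $|\mathcal F^U|=|\mathcal A^U|+|\mathcal B^U|$. Otherwise $|\mathcal F^U|\ge|\mathcal A^U|$. By induction, $\mathbb E|\mathcal F^U|\ge a^\gamma+b^\gamma/2$.

It remains to show that $1+x^\gamma/2-(1+x)^\gamma\ge0$ on $[0,1]$. This function vanishes at both ends. Its derivative has the sign of $(1+1/x)^{1-\gamma}-2$, so it first increases and then decreases. ■

The factors in one term of (5) concern disjoint sets of vertices. Thus $\mathbb EL$ is the expected number of chains whose consecutive members are joined by paths with interior in $U$.

Let $\mathcal F_i$ consist of the vertex sets of the directed paths of $G^*$ starting at $C_i$, including the trivial path, with $C_i$ removed. Each member of $\mathcal F_i^U$ becomes such a chain when $C_i$ is restored. Also $|\mathcal F_i^\downarrow|=a_{C_i}$. Lemma 4 gives

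$$\kappa(G)\ge\sum_i a_{C_i}^\gamma\ge N^\gamma.$$

### A.3 Part (c)

Use the notation of Section A.1, indexing by $i$ in place of $C_i$. Put $\beta_j=\sum_{c_j}g_j\,P(c_j\mid c_{j-1},T=0)$ and $h_j=g_j-\beta_j/2$, so that $\operatorname{osc}h_j\le\frac32$. Take $F=\sum_jw_jh_j$, where $w_{n+1}=0$ and $w_j=1+\frac32w_{j+1}$.

Fix an unmanipulated $C_i$. Let $l$ be the first manipulated index after $i$, or $n+1$ if there is none. Then:

- $\mu_i(h_j)=0$ for $j<i$, and $\mu_i(h_i)=\|\mu_i\|$.
- For $i<j<l$, the kernel of $C_j$ in $\mu_i$ is the one for $t=0$. So $\mu_i(h_j)=\mu_i(\beta_j/2)\ge-\frac12\|\mu_i\|$.
- If $l\le n$, then $\mu_i(h_l)\ge-\frac32\|\mu_i\|$.
- $\mu_i(h_j)=0$ for $j>l$, because the path is cut at $C_l$.

Since $\frac12w_j+\frac32w_{j+1}\le\frac32w_j$, backward induction gives $\frac12\sum_{i<j<l}w_j+\frac32w_l\le\frac32w_{i+1}$. Hence $\mu_i(F)\ge\|\mu_i\|$, and (1) follows as before. Finally, $w_j\le2(3/2)^{n+1-j}$, so $\operatorname{osc}F\le\frac32\sum_jw_j\le9(3/2)^n$. ■

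## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Fix an atomic $m$ and a value $u$. For an ancestral set $\mathbf A$, define measures on the values $x$ of $\mathbf A\setminus T$ by

$$\nu^t_{\mathbf A}(x)=1[Pa(T)=u]\;|t-\pi|\;P_m(x,T=t),\qquad\mu_{\mathbf A}=\nu^1_{\mathbf A}-\nu^0_{\mathbf A}.$$

These are consistent under marginalization, and $\mu_{\mathbf A_0}=0$. So each $\mu_{\mathbf A}$ has mass zero, and $\tau(\mathbf A):=\|\mu_{\mathbf A}\|$ is monotone in $\mathbf A$. We prove by induction that $\mu_{\mathbf A}(F_{\mathbf A})\ge\tau(\mathbf A)$. This is trivial for $\mathbf A_0$, and for $\mathbf A=\mathcal O$ it is (1).

Let $R$ be the sink chosen in the construction, and put $\mathbf B=\mathbf A\setminus R$. By (3),

$$\mu_{\mathbf A}=\mu_{\mathbf B}\,q^0+\nu^1_{\mathbf B}\,(q^1-q^0). \tag{6}$$

Both terms have mass zero. The first has norm $\tau(\mathbf B)$, and we call the norm of the second $\delta$. Thus $\tau(\mathbf A)\le\tau(\mathbf B)+\delta$. If $R\notin\mathbf M$, let $\mathbf D$ be its district in $\mathbf A\setminus\mathbf M$.

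*Case (1): $R\in\mathbf M$, or $\mathbf D$ is not live.* Then $q^1=q^0$, so $\tau(\mathbf A)=\tau(\mathbf B)$. Rule 2 of the construction always falls in this case, which completes its induction step. From now on we assume rule 3 was used.

*Case (2): $\mathbf D$ is live and some sink $R'$ of $\mathbf A$ lies outside it.* Then $q^t$ does not involve $R'$. Sum (6) over the values of $R'$. The last term keeps its norm, because $\nu^1_{\mathbf B}\ge0$. Hence $\delta\le\tau(\mathbf A\setminus R')+\tau(\mathbf B)$, and

$$\tau(\mathbf A)\le2\tau(\mathbf B)+\tau(\mathbf A\setminus R').$$

In Cases (1) and (2), the induction hypothesis shows that the recursive terms of (4) contribute at least $2\tau(\mathbf A)$. The term $g_{\mathbf A}$ contributes at least $-\tau(\mathbf A)$, so the claim holds.

*Case (3): $\mathbf D$ is live and contains every sink of $\mathbf A$.* Every member of $\mathbf A$ is $T$, a sink, or an ancestor of one of these. Since $\mathbf D$ is live, every member of $\mathbf A\setminus\mathbf D$ therefore has a descendant in $\mathbf D$.

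Suppose $\mathbf D\ne\boldsymbol\Delta$. Then some $V\in\mathbf A\setminus\mathbf D$ has a sibling in $\mathbf D$. This $V$ must belong to $\mathbf M$, so $V\ne T$. The district of $\mathcal O\setminus\{V\}$ containing $\mathbf D$ shows that $V$ is a reverser, a contradiction.

Thus $\mathbf D=\boldsymbol\Delta$, and $g_{\mathbf A}$ selects the positive part of the last term of (6). It follows that

$$\mu_{\mathbf A}(g_{\mathbf A})\ge\delta-\tau(\mathbf B)\ge\tau(\mathbf A)-2\tau(\mathbf B).$$

The recursive terms add at least $4\tau(\mathbf B)$, which completes the induction.

It remains to bound the range. Suppose $\mathbf A$ contains $k$ of the $n$ variables counted in the theorem. Rule 2 leaves $k$ unchanged. Under rule 3 there are at most $k$ sinks, and removing any of them lowers $k$ by one. So $0\le F_{\mathbf A}\le K_k$, where $K_0=0$ and $K_k=1+(2k+2)K_{k-1}$. Induction gives $K_k\le2^k(k+1)!-1$.

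### B.2 Part (b)

Let $\mathbf D$ be a live district showing that $V$ is a reverser, and let $S\in\mathbf D$ be a sibling of $V$. Take a directed path from $V$ to $\mathbf D$, and stop it at its first vertex $W$ in $\mathbf D\cup\{T\}$.

Place a uniform $Z\in\{1,2,3\}$ in a common hidden parent of $V$ and $S$. Set $V=Z$, and copy $V$ along the interior of the path, so that $W$ can read it. Choose a spanning tree of the sibling relation on $\mathbf D$. For each tree edge $e$, place an independent uniform vector $\xi_e\in\{\pm1\}^3$ in a common hidden parent of its ends. A hidden variable may carry several of these components.

Give each $U\in\mathbf D$ a private uniform index $J_U\in\{1,2,3\}$, with one exception. If $W\in\mathbf D$, set $J_W=V$. If $W=T\notin\mathbf D$, set $J_S=1$. Define

$$Y_U=\prod_{e\ni U}\xi_e(J_U),$$

and multiply $Y_S$ by an extra factor $-1$ when $J_S\ne Z$. The remaining mechanisms are as follows.

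- If $T\in\mathbf D$, put $2T-1=Y_T$, and $U=Y_U$ for the other members. Our standing assumption excludes $\mathbf D=\{T\}$. So $T$ lies on a tree edge, and $\pi=\frac12$.
- If $T\notin\mathbf D$, choose a child $C\in\mathbf D$ of $T$. Put $C=(2T-1)Y_C$, and $U=Y_U$ for the other members. Let $T$ be an independent fair coin, except that if $W=T$ we set $T=0$ whenever $V\ne1$.

All other variables are constant. When $W=T\notin\mathbf D$, values $V\ne1$ give $T=\pi=0$ and contribute to no gain. For every remaining value $v$ of $V$, in all cases, $\pi=\frac12$ and the exceptional index equals $v$.

Condition on such a value $V=v$. Given $Z$ and the indices, a nonempty product of distinct $Y_U$ has mean zero unless all the edge bits cancel. They cancel only if the product runs over all of $\mathbf D$ and all indices agree. The indices agree with probability $3^{1-|\mathbf D|}$, and the product is then $+1$ if $Z=v$ and $-1$ otherwise. Hence

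$$P(Y=y\mid V=v)=2^{-|\mathbf D|}\Bigl(1+\theta\prod_Uy_U\Bigr),\qquad\theta=3^{1-|\mathbf D|}\bigl(2P(Z=v\mid V=v)-1\bigr).$$

The variable $V$ is uniform under both $P_\emptyset$ and $P_m$. On the configurations $x$ that can contribute to a gain, therefore,

$$\sum_t(t-\pi)P(x,t)=c\,\theta\prod_{U\in\mathbf D\setminus T}x_U,$$

with the same constant $c>0$ for both distributions. The last factor of $\theta$ is $1$ under $P_\emptyset$ and $-\frac13$ under $P_m$. This gives $\Gamma_m=-\frac13\Gamma_\emptyset$ and $\tau_\emptyset>0$. A competitive score would need $\Gamma_\emptyset>0$ and $\Gamma_m\ge0$, which is impossible.

### B.3 Part (c)

Let $T$ be fair, and let each of $X_1,\dots,X_n\in\{\pm1\}$ have as parents $T$ and one common hidden variable. There is no reverser. Any two distributions $P^0,P^1$ of $\mathbf X$ given $T$ can be realized, by storing one sample of each in the hidden variable.

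We use the sign pattern of the cyclically monotonic functions of Bernstein (1950), namely $\sigma_0=1$ and $\sigma_{k+1}=(-1)^k\sigma_k$. With $\chi_S=\prod_{i\in S}x_i$, take $P^0$ uniform and

$$P^1=2^{-n}\Bigl(1+\sum_{S\ne\emptyset}\sigma_{|S|}\,\epsilon^{n+1-|S|}\chi_S\Bigr).$$

Fix all variables outside a set $S$ of size $k\ge1$. On the free variables, the difference of the two distributions is $2^{-k}\epsilon^{n+1-k}(\sigma_k\chi_S+O(\epsilon))$. If $f$ is $K$-competitive, then for every choice of the fixed values,

$$\sigma_k\sum_{x_S}\chi_S\cdot Kf\ge2^{k-1}-O(\epsilon).$$

Take a limit point of $Kf$ as $\epsilon\to0$, and average it over permutations of the coordinates. The result is a function $\phi:\{0,\dots,n\}\to[0,K]$ of the number of positive coordinates.

For $0\le j\le n-k$, let $d_k(j)$ be $\sigma_k$ times the $k$-th forward difference of $\phi$ at $j$. Then $d_k\ge0$ and $d_n(0)\ge2^{n-1}$. Also $d_k(j+1)-d_k(j)=(-1)^kd_{k+1}(j)$, so

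$$d_k(j)\ge\sum_{i=0}^{j-1}d_{k+1}(i)\quad(k\text{ even}),\qquad d_k(j)\ge\sum_{i=j}^{n-k-1}d_{k+1}(i)\quad(k\text{ odd}).$$

Unrolling from $d_0(n)\le K$ gives $K\ge2^{n-1}E_n$. Here $E_n$ counts the sequences with $0\le j_k\le n-k$ and $j_1\le j_2>j_3\le\cdots$.

The map $j_k=|\{l>k:w_l<w_k\}|$ identifies these sequences with the alternating permutations $w_1<w_2>w_3<\cdots$. Niven (1968) proved that, among the $2^{n-1}$ patterns of ascents and descents, the alternating patterns contain the most permutations. Thus $2^{n-1}E_n\ge n!$. ■

## Appendix C. Proof of Corollary 3

The AUC is the probability that a random positive case outranks an independent negative case, with ties counted as $\frac12$. Adding $\epsilon B$ affects only pairs with equal values of $\pi$. For such a pair, it changes the contribution by $(B-B')/2$, where the prime marks the negative case.

Write $I_p=1[\pi=p]$, and recall that $P_m(T=1\mid\pi=p)=p$. For two independent cases,

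$$\mathbb E_m\bigl[T(1-T')I_pI'_p(f-f')\bigr]=P_m(\pi=p)\,\mathbb E_m\bigl[(T-p)fI_p\bigr].$$

The change in AUC is therefore

$$\frac{\sum_uP_m\bigl(\pi=\pi(u)\bigr)\,\Gamma_{m,u}(f)}{2P_m(T=0)\,P_m(T=1)}.$$

By (1), every term is nonnegative. If $\tau_m>0$, then $\tau_{m,u}>0$ for some $u$, and that term is positive. ■
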